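# Determining When a Likelihood Ratio Prediction Region Is an Interval

Claude

*Autonomous unpublished manuscript*

**A prediction region is easiest to act on when it comes in one piece. The likelihood ratio (LR) method of Tian, Nordman and Meeker (2021) gives an interval provided that its statistic is unimodal in the future value. We study when this holds. In linear regression with a known continuous error density that is $O(|t|^{-1-\delta})$ for some $\delta>0$, it holds for all designs and data if and only if the density is log-concave. For a Student $t$ sample of size $n$, with unknown location and scale and known degrees of freedom $\nu>2/(n-1)$, it holds almost surely if and only if $\nu\ge1$ when $n$ is odd, and $\nu\ge1+2/n$ when $n$ is even. For Cauchy samples of size $n\ge3$, the region is almost surely an interval exactly when $n$ is odd. In dimension $d$, with $n>d$ and $\nu>2d/(n-1)$, we find the critical value of $\nu$, which involves the inverse of $n$ modulo $d+1$. Below it, the region is disconnected with positive probability at every cutoff. Above it, the region is almost surely connected at all sufficiently high confidence levels.**

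## 1 Introduction

### 1.1 Background

Suppose that data $\boldsymbol X_n=(X_1,\dots,X_n)$ and a future variable $Y$ follow a model with parameter $\theta$. Tian, Nordman and Meeker (2021), abbreviated TNM, predict $Y$ by testing this reduced model against a full model in which one parameter component may take a different value for $Y$. If $\Lambda_n(\boldsymbol x_n,y)$ is the ratio of the two maximized likelihoods, their prediction region is
$$
\mathcal P_c(\boldsymbol x_n)=\{y:\Lambda_n(\boldsymbol x_n,y)\ge c\},\qquad 0<c<1 .
$$
The cutoff $c$ is calibrated to the confidence level. In a location-scale family with the location freed, $\Lambda_n$ is a pivot, so $c$ does not depend on the data.

We call a function of a scalar $y$ *unimodal* if all of its upper level sets are intervals. When $\Lambda_n(\boldsymbol x_n,\cdot)$ is unimodal, the region is an interval and the signed log-LR statistic is monotone. TNM's one-sided bounds rely on this monotonicity.

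### 1.2 Related Literature

The numerator of $\Lambda_n$ is the profile predictive likelihood (Lejeune and Faulkenberry 1982; Bjørnstad 1990), so our results also describe the shape of that function. The closest earlier results concern the likelihood as a function of the parameters. Pratt (1981) and Burridge (1981) proved concavity results for regression with log-concave errors. Copas (1975) proved that the Cauchy location-scale likelihood of three or more distinct observations has a unique maximum and no other stationary point. Kent and Tyler (1991) gave existence and uniqueness conditions for the multivariate $t$ distribution, using an embedding into $d+1$ dimensions that we also use.

Such uniqueness results are explained by geodesic convexity (Auderset, Mazza and Ruh 2005), which extends to geodesically convex penalties (Dümbgen and Tyler 2016; Yi and Tyler 2026). Where convexity is not available, we use an integrality argument. It is related to the use of coprimality in the theory of unit norm tight frames by Bodmann and Casazza (2010) and Casazza, Fickus and Mixon (2012).

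### 1.3 Motivations

TNM treat unimodality as a working assumption and report that they met no exception. One might expect it to follow whenever the likelihood itself is unimodal. The Cauchy distribution shows that it does not. The future observation contributes an extra factor $1/\sigma$ to the likelihood, and for heavy tails this factor acts as a geodesically *concave* penalty. Whether the region then splits depends on the arithmetic of the sample size. To our knowledge, this has not been observed before.

### 1.4 Overview

Section 2 gives a general criterion. Section 3 treats regression and three further examples from TNM. Section 4 gives the exact threshold for Student $t$ samples, and Section 5 treats multivariate prediction. Section 6 lists what remains open. The longer proofs are in the supplementary material (Section A).

## 2 A General Criterion

In every model below, maximizing the density $g(y;\theta)$ of $Y$ over the freed component gives a product $a(\theta)b(y)$. Let $\mathcal L(\theta)$ be the likelihood of the data, and put
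$$
W(\theta)=a(\theta)\mathcal L(\theta),\qquad R(y;\theta)=\frac{g(y;\theta)}{a(\theta)b(y)}\le1 .
$$
Then
$$
\Lambda_n(\boldsymbol x_n,y)=\frac{G(y)}{W^*},\qquad G(y)=\sup_\theta W(\theta)R(y;\theta),\qquad W^*=\sup_\theta W(\theta). \tag{1}
$$
The statistic is defined when $0<W^*<\infty$.

**Lemma 1.** *Suppose that each $R(\cdot;\theta)$ has convex upper level sets and equals 1 at a point $y_0(\theta)$ that is continuous in $\theta$. If $\{\theta:W>cW^*\}$ is connected, then so is $\{y:\Lambda_n>c\}$. If the supremum defining $G(y)$ is always attained, the same is true with $\ge$ in place of $>$.*

*Proof.* Let $T=\{W>cW^*\}$. By (1), $\{\Lambda_n>c\}$ is the union over $\theta\in T$ of the convex sets $\{y:R(y;\theta)>cW^*/W(\theta)\}$. The set indexed by $\theta$ contains $y_0(\theta)$, and $y_0(T)$ is connected. Hence the union is connected. The second claim is proved in the same way. ∎

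For scalar $y$, it follows that $\Lambda_n$ is unimodal whenever all the sets $\{W>cW^*\}$ are connected.

## 3 Regression and Lifetime Models

We begin with two examples in which Lemma 1 applies directly.

**Gamma Distribution**: Let $\mu$ be the mean and $\kappa$ the shape, and free $\mu$. Then $a(\kappa)=\kappa^\kappa e^{-\kappa}/\Gamma(\kappa)$ and $R=(y/\mu)^\kappa e^{\kappa(1-y/\mu)}$. The function $\log a$ is concave because $(\log\Gamma)''(\kappa)>1/\kappa$. Thus $W$ is log-concave in the natural parameters $(\kappa,\kappa/\mu)$, and $\Lambda_n$ is unimodal.

**Number of Future Failures**: Suppose that $N$ units survive a censoring time and that each fails in a later window with conditional probability $\pi(\theta)$. The full model frees this probability. Then $W$ is the censored-data likelihood and
$$
R(y;\theta)=\frac{\pi^y(1-\pi)^{N-y}}{(y/N)^y(1-y/N)^{N-y}} .
$$
This is log-concave in real $y\in[0,N]$ and equals 1 at $N\pi(\theta)$. For Weibull, lognormal and log-logistic lifetimes, $W$ is log-concave in the parameters used in Section A.1. Hence $\Lambda_n$ is unimodal for these distributions, as TNM assert in their Section 6.3.

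Now let $Y_i=z_i^\top\gamma+\sigma\varepsilon_i$ and $Y=z_0^\top\gamma+\sigma\varepsilon_0$. The errors are iid with known density $\phi$, the parameters $(\gamma,\sigma)$ are unknown, and the location of $Y$ is freed.

**Theorem 1.** *(i) If $\phi$ is log-concave and upper semicontinuous, then $\Lambda_n$ is unimodal for every design and every data set for which it is defined. The data may be left, right or interval censored.*

*(ii) Suppose that $\phi$ is continuous, is $O(|t|^{-1-\delta})$ for some $\delta>0$, and is not log-concave. Consider simple linear regression with an intercept and covariate values $1,-1,0,\dots,0$. Then there is a covariate value for $Y$ at which*
$$
\liminf_{n\to\infty}\Pr(\Lambda_n\text{ is not unimodal})>0 .
$$

Part (i) combines Lemma 1 with the known concavity results. An unknown shape parameter can destroy unimodality even when every log-lifetime density in the model is log-concave.

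**Generalized Gamma Distribution**: In their Section 5, TNM use the extended generalized gamma model with three unknown parameters and the location freed.

**Proposition 1.** *For every $n\ge2$, the statistic $\Lambda_n$ in this model fails to be unimodal with positive probability.*

For the samples used in the proof, the suprema in (1) may be approached only as the shape parameter diverges.

## 4 The Student $t$ Distribution

In an iid sample, log-concavity is no longer necessary. Let $X_1,\dots,X_n,Y$ be iid Student $t$ variables with known degrees of freedom $\nu$ and unknown $(\mu,\sigma)$, and free the location.

**Cauchy Distribution**: Take $\nu=1$ and the data $-3,-2,2,3$. For $y=0$, Copas's theorem and symmetry show that the reduced model is maximized at $(0,\hat\sigma)$, where
$$
\frac{\hat\sigma^2}{\hat\sigma^2+4}+\frac{\hat\sigma^2}{\hat\sigma^2+9}=\frac34 .
$$
Thus $\hat\sigma<2$, and each function $\log\{\hat\sigma^2+(x_i-\mu)^2\}$ is strictly concave near $\mu=0$. For small $\mu\ne0$, we obtain $G(\pm\mu)\ge W(\mu,\hat\sigma)>W(0,\hat\sigma)=G(0)$. Hence $\Lambda_4$ is not unimodal. By the next theorem, adding any fifth distinct observation restores unimodality.

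**Theorem 2.** *Let $n\ge2$, and put*
$$
\nu_n=\begin{cases}1,& n\text{ odd},\\ 1+2/n,& n\text{ even}.\end{cases}
$$
*(i) If $\nu\ge\nu_n$, then $\Lambda_n(\boldsymbol x_n,\cdot)$ is unimodal for every sample of distinct values.*

*(ii) If $2/(n-1)<\nu<\nu_n$, then for every $c\in(0,1)$ the region $\mathcal P_c(\boldsymbol X_n)$ is disconnected with positive probability.*

For $\nu<2/(n-1)$, we have $W^*=\infty$ and the statistic is undefined.

**Remark 1.** An informal count explains the threshold. If $k$ observations nearly coincide, then $W$ behaves near them like $\sigma^{\nu(n-k)-(k+1)}$, so a tall peak forms when $\nu<(k+1)/(n-k)$. Two such clusters fit in the sample when $k\le\lfloor n/2\rfloor$, and the largest such $k$ gives $\nu_n$. Part (i) says that no other configuration splits the region at a larger $\nu$.

## 5 Multivariate Prediction

TNM suggest extending their method to vectors. Let the observations lie in $\mathbb R^d$ and have density proportional to
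$$
(\det\Sigma)^{-1/2}Q(y)^{-(\nu+d)/2},\qquad Q(y)=1+(y-\mu)^\top\Sigma^{-1}(y-\mu).
$$
Here $\nu$ is known, $(\mu,\Sigma)$ is unknown, and the full model frees the vector $\mu$. The statistic is affine invariant and hence pivotal. A sample is in *general position* if no $d+1$ of its points lie in a hyperplane. This holds with probability 1.

If $n$ and $d+1$ are coprime, let $j$ be the least positive integer such that $d+1$ divides $nj+1$. Define
$$
\nu_{n,d}=\begin{cases}1+\dfrac{(d+1)(j-1)}{nj+1},&\gcd(n,d+1)=1,\\[2ex] 1+\dfrac{d+1}{n},&\gcd(n,d+1)>1.\end{cases}
$$
In particular, $\nu_{n,1}=\nu_n$.

**Theorem 3.** *Suppose that $n\ge d+1$ and $\nu>2d/(n-1)$.*

*(i) If $\nu<\nu_{n,d}$, then for every $c\in(0,1)$ the region $\mathcal P_c(\boldsymbol X_n)$ is disconnected with positive probability.*

*(ii) If $\nu>\nu_{n,d}$, then there is $c_0=c_0(n,d,\nu)>0$ such that $\mathcal P_c(\boldsymbol x_n)$ is connected for every $c\le c_0$ and every sample in general position.*

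*(iii) If $\nu\ge1+(d+1)/n$, then $\mathcal P_c(\boldsymbol x_n)$ is connected for every $c\in(0,1)$ and every sample in general position.*

The standing assumptions ensure that the maximum likelihood estimates exist. Because $\Lambda_n\to0$ as $|y|\to\infty$, the calibrated cutoff tends to 0 as the confidence level tends to 1. Part (ii) therefore covers all sufficiently high confidence levels. Section A.5 gives an explicit $c_0$.

**Remark 2.** Under the standing assumptions, let $\nu\ge\nu_{n,d}$, with equality now allowed. For every $c$ and every sample in general position, $\mathcal P_c$ lies in a single component of $\mathcal P_{\kappa c}$, where $\kappa=\{d!/(d+1)^d\}^{(\nu+d)/2}$. This factor does not depend on $n$.

**Bivariate $t$ Distribution**: For $d=2$, the critical value is $1+3/n$, $1+3/(2n+1)$ or $1$, according as $n\equiv0$, $1$ or $2\pmod 3$. Although $\nu_{5,2}=1$, the next result shows that part (ii) cannot in general be extended to all cutoffs.

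**Proposition 2.** *Let $d=2$ and $n=5$. For each $\nu>1$ sufficiently close to 1, there is a cutoff at which the region is disconnected with positive probability.*

## 6 Concluding Remarks

The unimodality assumption of the LR method is safe for regression with a known log-concave error density. It is also safe for univariate $t$ samples with $\nu\ge2$, whatever the size $n\ge2$. It should be checked for heavy-tailed regression, for the generalized gamma model, and for Cauchy samples of even size.

Three questions remain. (a) When $d\ge2$ and $\gcd(n,d+1)=1$, we have not found the threshold for connectedness at *all* cutoffs, and at $\nu=\nu_{n,d}$ we have only Remark 2. (b) For iid samples, we have not estimated the probability of a disconnected region, which may be very small. (c) It would be useful to characterize all location-scale families for which iid samples give intervals.

---

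# Supplementary Material

## A Proof of Theoretical Results

Throughout, $C$ denotes a finite constant that may change from line to line.

### A.1 Proof of Theorem 1

Let $t_0$ be a point at which $\phi$ is maximal.

**(i)** Here $W\propto\sigma^{-1}\mathcal L$ and $y_0=z_0^\top\gamma+\sigma t_0$. Use the parameters $(\gamma/\sigma,1/\sigma)$. The factor $1/\sigma$ and the contribution of each exact observation are log-concave in them. So is the contribution of each censored observation, because $\int_l^u\phi$ is log-concave in $(l,u)$ (Pratt 1981). Thus $W$ is log-concave, and Lemma 1 applies.

**(ii)** Because $\phi$ is continuous and not log-concave, there are $\xi$ and $b_0$ with $\phi(\xi-b_0)\phi(\xi+b_0)>\phi(\xi)^2$. By equivariance, we may take the true intercept, slope and scale to be $0$, $b_0$ and $1$. Then $(Y_1,Y_2)$ has positive density near $(\xi,\xi)$. For a covariate value $z$, define
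$$
k(y)=\sup_b\ \phi(y_1-b)\,\phi(y_2+b)\,\phi(y-zb).
$$

First let $y_1=y_2=\xi$. The even function $h(b)=\phi(\xi-b)\phi(\xi+b)$ attains its maximum $h^*>h(0)$ at points $\pm b^*$. Hence $k(t_0\pm zb^*)=h^*\phi(t_0)$, whereas $k(t_0)\to h(0)\phi(t_0)$ as $z\to\infty$. Fix $z$ so large that
$$
k(t_0)<\min\{k(t_0-zb^*),\,k(t_0+zb^*)\}. \tag{2}
$$
By uniform continuity of $\phi$, (2) persists for $(y_1,y_2)$ in a neighborhood of $(\xi,\xi)$.

Let $\ell_n(\mu,\sigma)$ be the likelihood of $Y_3,\dots,Y_n$, where $\mu$ is the intercept. After maximizing over the slope, the maximized likelihood of the reduced model is $\sup K\ell_n$. Here $K(\mu,\sigma)$ is continuous, $K\le C\sigma^{-3}$ and $K(0,1)=k(y)$. It suffices to prove that
$$
\sup K\ell_n\big/\sup\ell_n\to k(y)\quad\text{almost surely}. \tag{3}
$$

We use the following form of Wald's (1949) theorem. Let $B(\theta)$ be the likelihood of one observation from an identifiable family. Suppose that it is almost surely continuous in $\theta$ and vanishes at infinity, that $E\log^+\sup B<\infty$, and that $E|\log B(\theta_0)|<\infty$. Then the ratio of the sample likelihood at $\theta$ to that at the true value $\theta_0$ tends to 0 almost surely, uniformly outside any neighborhood of $\theta_0$.

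Apply this with $\theta=(\mu,\log\sigma)$ to blocks of $r$ observations, where $\delta(r-1)>4$. Let $\Delta$ be the smallest spacing in a block. At most one point of the block is at distance less than $\Delta/2$ from $\mu$, so
$$
B\le C\min\{\sigma^{-r},\ \sigma^{\delta(r-1)-1}\Delta^{-(1+\delta)(r-1)}\}.
$$
Together with $\phi(\pm\infty)=0$, this shows that $(1+\sigma^{-3})B$ vanishes at infinity. Also, $E\log^+(1/\Delta)<\infty$ because $\phi$ is bounded, and $\int\phi|\log\phi|<\infty$ by the tail bound. Wald's conditions therefore hold.

Treat each residue class of $n$ modulo $r$ separately, and set aside one initial block, of size between $r$ and $2r-1$, to absorb the factor $1+\sigma^{-3}$. It follows that $(1+\sigma^{-3})\ell_n/\ell_n(0,1)\to0$ uniformly outside each neighborhood of $(\mu,\sigma)=(0,1)$. This gives (3), and also $0<W^*<\infty$ for large $n$. Now (2), (3) and Fatou's lemma prove the claim. ∎

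### A.2 Proof of Proposition 1

The Jacobian cancels from $\Lambda_n$, so we work with the logarithms $z_0,z_1,\dots,z_n$ of $y,x_1,\dots,x_n$. Let $\bar z$ and $s^2$ be their mean and variance, with divisor $n+1$. The model consists of the normal densities and the densities $|b|\exp(\kappa w-e^w)/\Gamma(\kappa)$, where $w=b(z-\mu)$, $b\ne0$ and $\kappa>0$.

Maximizing the average log-likelihood over $\mu$ and $\kappa$ gives $J(b)=\log|b|+A(K(b))$, where
$$
K(b)=\log\Big\{\frac1{n+1}\sum_{i=0}^ne^{b(z_i-\bar z)}\Big\},\qquad A(u)=\sup_{\kappa>0}\{\log a(\kappa)-\kappa u\},
$$
and $a(\kappa)$ is as in Section 3. The function $A$ is continuous and strictly decreasing on $(0,\infty)$. We have $a(\kappa)\sim\sqrt{\kappa/(2\pi)}$ at infinity and $a(\kappa)\sim\kappa$ at zero. Hence $A(u)=-\frac12\log(4\pi eu)+o(1)$ as $u\to0$, and $A(u)=-\log(eu)+o(1)$ as $u\to\infty$.

It follows that $J$ extends to $b\in[-\infty,\infty]$, jointly continuously in $b$ and the nonconstant sample, with
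$$
J(0)=-\tfrac12\log(2\pi es^2),\qquad J(\pm\infty)=-1-\log\max_i\{\pm(z_i-\bar z)\}.
$$
The value $J(0)$ is that of the normal fit. Thus $G=\exp\{(n+1)\max_bJ\}$ is continuous in the sample. By location-scale equivariance and compactness, $G\le C(\max z_i-\min z_i)^{-n-1}$. Hence $W^*=\sup_{z_0}G<\infty$ for nonconstant data.

Take $\lfloor n/2\rfloor$ data values at each of $\pm1$, with one more at 0 if $n$ is odd. At $z_0=0$ we have $s^2\ge1/2$, so
$$
J(0)\le-\tfrac12\log(\pi e)<-1=J(\infty).
$$
By symmetry, $J$ is maximized at some $b\in(0,\infty]$. If $b<\infty$, then
$$
\frac{\partial K}{\partial z_0}=b\Big(\frac1{\sum_ie^{bz_i}}-\frac1{n+1}\Big)<0 .
$$
If $b=\infty$, then $\max z_i-\bar z$ decreases as $z_0$ increases from 0. In both cases, symmetry gives $G(-\epsilon)=G(\epsilon)>G(0)$ for small $\epsilon>0$. By continuity, both strict inequalities hold on an open set of samples. ∎

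### A.3 Preliminaries for the $t$ Distribution

Put $p=d+1$, $\lambda=(n+1)/(\nu+d)$ and $\beta=p\lambda-n$. Omitting a constant factor from $W$, we have
$$
W=e^{-(\nu+d)F/2},\qquad F=\lambda\log\det\Sigma+\sum_{i=1}^n\log Q(x_i),\qquad R=Q(y)^{-(\nu+d)/2}.
$$
Lemma 1 applies with $y_0=\mu$. Set $1/j=0$ when $\gcd(n,p)>1$. Then
$$
\begin{aligned}
\nu>2d/(n-1)&\iff\lambda d<n-1\iff\beta<\lambda-1,\\
\nu\ge\nu_{n,d}&\iff\beta\le1/j,\\
\nu\ge1+p/n&\iff\beta\le0 .
\end{aligned}
$$
Write $v(x)=(x^\top,1)^\top\in\mathbb R^p$ and $v_i=v(x_i)$. The next lemma gives a locally uniform bound under a subspace condition of the type used by Kent and Tyler (1991).

**Lemma 2.** *Let $\lambda>0$, and let $w_1,\dots,w_N\in\mathbb R^p$ be nonzero. Suppose that every subspace $E$ with $0<\dim E<p$ omits at least $\lambda(p-\dim E)$ of the $w_i$. Then*
$$
\lambda\log\det\Sigma+\sum_{i=1}^N\log Q(x_i)\ge-C
$$
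*for all $(\mu,\Sigma)$, uniformly over points $x_i$ with $v_i/|v_i|$ sufficiently close to $w_i/|w_i|$.*

*Proof.* The $w_i$ span $\mathbb R^p$. Scan the indices in increasing order of $Q_i=Q(x_i)\ge1$, and keep $i$ when $w_i$ is independent of the vectors already kept. Call the kept indices $i_0,\dots,i_d$.

For $t>0$, let $l$ be the number of kept indices with $\log Q_i\le t$. All the $w_i$ with $\log Q_i\le t$ together span a subspace of dimension $l$. Hence
$$
\#\{i:\log Q_i>t\}\ge\lambda\min(p-l,d)=\lambda\,\#\{k\ge1:\log Q_{i_k}>t\}.
$$
Integration over $t$ gives $\sum_i\log Q_i\ge\lambda\sum_{k\ge1}\log Q_{i_k}$.

Hadamard's inequality in the inner product defined by $\Sigma^{-1}$ gives
$$
\det(x_{i_1}-x_{i_0},\dots,x_{i_d}-x_{i_0})^2\le4^d\det\Sigma\prod_{k\ge1}Q_{i_k}.
$$
The left side equals $\det(v_{i_0},\dots,v_{i_d})^2$. It is bounded away from zero, because $|v_i|\ge1$ and the directions are close to those of one of the finitely many bases among the $w_i$. ∎

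**Lemma 3.** *Let $n\ge p$, and let the sample be in general position. Then $W^*<\infty$ if and only if $\lambda d\le n-1$. If $\lambda d<n-1$, then the sublevel sets of $F$ are compact, the suprema in (1) are attained, and $\Lambda_n\to0$ as $|y|\to\infty$. In that case $\Lambda_n$ is also continuous in the sample, uniformly in $y$.*

*Proof.* If $\lambda d>n-1$, take $\mu=x_1$ and $\Sigma=tI$, and let $t\to0$. Then $F\to-\infty$.

Otherwise, put $\lambda'=(n-1)/d\ge\lambda$. A subspace of dimension $l\in\{1,\dots,d\}$ omits at least $n-l\ge\lambda'(p-l)$ of the $v_i$. Lemma 2 with $\lambda'$ gives
$$
F\ge(1-\lambda/\lambda')\sum_i\log Q_i-C,
$$
locally uniformly in the sample. Thus $W^*<\infty$.

If $\lambda<\lambda'$, an upper bound on $F$ bounds all the $Q_i$ and $\det\Sigma$ from above. The bounds on the $Q_i$ bound $\Sigma^{-1}$, because the differences $x_i-x_1$ span $\mathbb R^d$. Then $\Sigma$ and $\mu$ are bounded too. Hence $W$ tends to 0 outside compact sets, locally uniformly in the sample. In particular, $W$ depends continuously on the sample in the supremum norm. The remaining claims follow from (1). ∎

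Following Kent and Tyler (1991), identify $(\mu,\Sigma)$ with the positive multiples of
$$
S=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.
$$
Every positive definite $p\times p$ matrix arises in this way, and $F$ becomes the scale-invariant function
$$
F(S)=\lambda\log\det S+\sum_{i=1}^n\log v_i^\top S^{-1}v_i-\beta\log S_{pp}.
$$

Any two positive definite matrices are joined by a geodesic $Be^{tH}B^\top$, with $B$ invertible and $H$ symmetric. Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$. Let $u_i$ be the unit vector along $B^{-1}v_i$, and let $u_0$ be the unit vector along the last column of $B^\top$. In an eigenbasis of $H$, the function $f(t)=F(Be^{tH}B^\top)$ is
$$
f(t)=f(0)+\lambda t\operatorname{tr}H+\sum_{i=1}^n\log\sum_lu_{il}^2e^{-th_l}-\beta\log\sum_lu_{0l}^2e^{th_l}. \tag{4}
$$

For $1\le k\le d$ and $1\le i\le n$, put $g_k=h_k-h_{k+1}$ and
$$
\pi_{ik}=\frac{\sum_{l\le k}u_{il}^2e^{-th_l}}{\sum_lu_{il}^2e^{-th_l}},\qquad
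\pi_{0k}=\frac{\sum_{l\le k}u_{0l}^2e^{th_l}}{\sum_lu_{0l}^2e^{th_l}},\qquad
s_k=\sum_{i=1}^n\pi_{ik}.
$$
Summation by parts and $p\lambda=n+\beta$ give
$$
f'=\sum_{k=1}^dg_k(\lambda k-s_k-\beta\pi_{0k}). \tag{5}
$$

Let $\{s\}$ denote the fractional part of $s$. An integer-valued random variable $Z$ with mean $s$ has variance at least $\{s\}(1-\{s\})$, because $(Z-\lfloor s\rfloor)(Z-\lfloor s\rfloor-1)\ge0$. For a sum of independent Bernoulli variables, this gives
$$
\sum_{i=1}^n\pi_{ik}(1-\pi_{ik})\ge\{s_k\}(1-\{s_k\}). \tag{6}
$$

### A.4 Proofs of Theorem 2(i) and Theorem 3(iii)

If $\beta\le0$, then (4) is convex in $t$. All sublevel sets of $F$, strict or not, are then connected. Lemmas 1 and 3 give Theorem 3(iii), and they give Theorem 2(i) when $\nu\ge1+2/n$.

It remains to treat $d=1$, $n$ odd and $0<\beta\le1$. Suppose first that $\beta<1$. Drop the index $k$, and assume $g>0$, since otherwise $f$ is constant. Differentiating (5) gives
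$$
f''=g^2\Big[\sum_{i=1}^n\pi_i(1-\pi_i)-\beta\pi_0(1-\pi_0)\Big].
$$
At a zero of $f'$, we have $s=n/2+\beta\tau$, where $\tau=1/2-\pi_0\in[-1/2,1/2]$. Because $n$ is odd, $\{s\}=1/2+\beta\tau$. By (6),
$$
f''/g^2\ge\tfrac14-\beta^2\tau^2-\beta\big(\tfrac14-\tau^2\big)=(1-\beta)\big(\tfrac14+\beta\tau^2\big)>0 .
$$
Thus $f$ has no local maximum, and $f(t)\le\max\{f(t_1),f(t_2)\}$ whenever $t_1\le t\le t_2$. This inequality persists as $\beta\uparrow1$. The sublevel sets of $F$ are therefore connected, and Lemmas 1 and 3 finish the proof. ∎

### A.5 Proofs of Theorem 3(ii) and Remark 2

By Section A.4, we may assume $0<\beta\le1/j$, so that $n$ and $p$ are coprime. We compare every parameter value with Tyler's (1987) scatter estimate of the $v_i$.

Replace $(\lambda,\beta)$ by $(n/p,0)$ in $F$. Since $n/p<\lambda$, Lemma 3 shows that the resulting function has a minimizer $S_0=BB^\top$. Its derivative at $S_0$ vanishes in every direction, so (4) gives $\sum_{i=1}^nu_iu_i^\top=(n/p)I$.

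Return to the original $F$. Up to scale, every positive definite matrix equals $Be^{tH}B^\top$ for some $t\ge0$ and some $H$ with $\sum_kg_k=1$. On each such ray, $s_k(0)=nk/p$.

Let $r_k$ be the residue of $nk$ modulo $p$. The numbers $r_1,\dots,r_d$ are a permutation of $1,\dots,d$. Since $nj\equiv-1$, we have $r_kj\equiv p-k\pmod p$, and therefore $p-k\le r_kj$. It follows that
$$
\lambda k-\beta=\Big\lfloor\frac{nk}p\Big\rfloor+\frac{r_k-\beta(p-k)}p\ge\Big\lfloor\frac{nk}p\Big\rfloor+\eta,\qquad \eta=\frac{1-\beta j}p\ge0 .
$$
Put $\omega_k=(s_k-\lfloor nk/p\rfloor)_+$ and $\omega=\sum_kg_k\omega_k$. By (5),
$$
f'\ge\eta-\omega. \tag{7}
$$

For $i\ge1$, we have $\pi_{ik}'\le-g_k\pi_{ik}(1-\pi_{ik})$, because $h_l-h_{l'}\ge g_k$ whenever $l\le k<l'$. Hence $s_k$ and $\omega_k$ are nonincreasing, with $\omega_k(0)=r_k/p<1$. While $\omega_k>0$, (6) gives $\omega_k'\le-g_k\omega_k(1-\omega_k)$, that is,
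$$
g_k\omega_k\le\frac d{dt}\log(1-\omega_k).
$$
Consequently,
$$
\int_0^\infty\omega\,dt\le-\sum_{k=1}^d\log\Big(1-\frac{r_k}p\Big)=\log\frac{p^d}{d!}=:D. \tag{8}
$$

By (7) and (8), $f(t_1)\le f(t_2)+D$ whenever $0\le t_1\le t_2$. In particular, $F(S_0)\le\min F+D$. Moreover, every parameter value with $W\ge cW^*$ is joined to $S_0$ within $\{W\ge\kappa cW^*\}$, where $\kappa=e^{-(\nu+d)D/2}$. The argument of Lemma 1 now gives Remark 2.

Suppose next that $\beta<1/j$, so that $\eta>0$. Consider any $t_1\ge0$ with $f'(t_1)<0$. By (7), $\omega>\eta$ on $[0,t_1]$, so (8) gives $t_1\le D/\eta$. For $0\le t\le t_1$, (5) and the monotonicity of the $s_k$ give $f'(t)\le f'(t_1)+\beta<\beta$. Therefore
$$
f(t_1)\le F(S_0)+\beta D/\eta .
$$
Thus $f$ can decrease only at heights up to $F(S_0)+\beta D/\eta$. Every sublevel set of $F$ at or above this height meets each ray in an interval containing $t=0$, and so is connected. Lemma 1 proves part (ii) with
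$$
c_0=\exp\{-\tfrac12(\nu+d)D(1+\beta/\eta)\}.\qquad ∎
$$

### A.6 Proofs of Theorem 3(i) and Theorem 2(ii)

Theorem 2(ii) is the case $d=1$ of Theorem 3(i). The hypotheses say that $1/j<\beta<\lambda-1$. We place two groups of observations near opposite faces of a simplex, and then balance the two peaks that they create.

**Step 1: Group sizes.** If $\gcd(n,p)>1$, let $q_1=p/\gcd(n,p)$. Otherwise, let $q_1=p-j$. Put $q_2=p-q_1$. The fractional part of $nq_1/p$ is $0$ in the first case and $1/p$ in the second. In both cases it is less than $\beta q_2/p$. For $a=1,2$, define
$$
m_a=\lfloor\lambda q_a-\beta\rfloor+1,\qquad \delta_a=m_a-\lambda q_a+\beta\in(0,1].
$$
Since $\beta<\lambda-1$, we have $m_a>q_a$. Also,
$$
\lambda q_1-\beta=\frac{nq_1-\beta q_2}p<\Big\lfloor\frac{nq_1}p\Big\rfloor,\qquad \lambda q_2-\beta<\Big\lceil\frac{nq_2}p\Big\rceil .
$$
Hence $m_1+m_2\le n$, and so $\delta_1+\delta_2\le\beta<\lambda-1$.

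**Step 2: The samples.** Fix a simplex in $\mathbb R^d$, and use the images of its vertices under $v$ as a basis of $\mathbb R^p$. Every nonzero vector with nonnegative coordinates is a positive multiple of $v(x)$ for a unique point $x$ of the simplex. Let $E_1$ be spanned by the first $q_1$ basis vectors and $E_2$ by the last $q_2$.

Take a $p\times n$ matrix with positive, algebraically independent entries. In its first $m_1$ columns (group 1), multiply the last $q_2$ entries by $\epsilon_1$. In the next $m_2$ columns (group 2), multiply the first $q_1$ entries by $\epsilon_2$. The columns define a sample depending on $\epsilon=(\epsilon_1,\epsilon_2)$.

A $p\times p$ minor with $k_a$ columns from group $a$ equals
$$
\epsilon_1^{(k_1-q_1)_+}\epsilon_2^{(k_2-q_2)_+}
$$
times a polynomial in $\epsilon$ that is nonzero at the origin. Indeed, every term of the determinant has at least these exponents, some term has exactly these exponents, and algebraic independence prevents cancellation.

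Call group $a$ *collapsed* if $\epsilon_a=0$. On a small square $[0,\epsilon_0]^2$, any set of at most $p$ columns is then independent, provided that it has at most $q_a$ columns from each collapsed group $a$. To see this for a set of fewer than $p$ columns, enlarge it repeatedly from a group of which it has fewer than $q_a$ members. In particular, the sample is in general position when $\epsilon_1,\epsilon_2>0$.

**Step 3: Upper bounds on $G$.** For a subspace $E$ with $0<\dim E<p$, put
$$
\delta(E)=\lambda(p-\dim E)-\#\{i:v_i\notin E\}=\beta+\#\{i:v_i\in E\}-\lambda\dim E .
$$
Suppose that $E$ contains $E_a$ for no collapsed group $a$. Then $E$ contains fewer than $q_a$ columns of each collapsed group. By Step 2 it contains at most $\dim E$ columns in all, so $\delta(E)\le\beta-(\lambda-1)<0$.

Suppose instead that $E\supseteq E_a$ for a collapsed group $a$, and that $\dim E=q_a+l$. As $E$ cannot contain both $E_1$ and $E_2$, Step 2 shows that it contains at most $m_a+l$ columns. Hence $\delta(E)\le\delta_a-(\lambda-1)l$.

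Thus $\delta(E)<0$ unless $E=E_a$ for a collapsed group, in which case $\delta(E)\le1$. The hypothesis of Lemma 2 therefore holds after adjoining any nonzero vector that lies outside $E_a$ for each collapsed $a$. Lemma 2 then bounds $F+\log Q(y)$ from below, and hence $G(y)$ from above. The bound is locally uniform in $\epsilon$ and in the direction of $v(y)$.

Let $P_a$ be the coordinate projection onto $E_a$, and define the closed sets
$$
U_1=\{y:|P_1v(y)|\ge|P_2v(y)|\},\qquad U_2=\{y:|P_1v(y)|\le|P_2v(y)|\},\qquad \Gamma=U_1\cap U_2 .
$$
The directions of $v(y)$ for $y\in U_2$ lie in a compact set disjoint from $E_1$, and similarly for $U_1$ and $E_2$. Compactness gives two bounds:

(a) $G$ is bounded on $\Gamma$, uniformly over $\epsilon\in[0,\epsilon_0]^2$.

(b) For fixed $\epsilon_2>0$, $G$ is bounded on $U_2$, uniformly over $\epsilon_1\in[0,\epsilon_0]$. The same holds with the indices exchanged.

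**Step 4: A lower bound on $W^*$.** Take $\mu$ in the face of the simplex corresponding to $E_1$. Let $\Sigma$ have eigenvalue 1 along this face and $\epsilon_1^2$ in the $q_2$ orthogonal directions. Then $Q_i=O(1)$ in group 1, and $Q_i=O(\epsilon_1^{-2})$ for the other points. Therefore
$$
F\le2(\lambda q_2-n+m_1)\log\epsilon_1+C=2\delta_1\log\epsilon_1+C,
$$
uniformly in $\epsilon_2$. The same argument applies to group 2. Hence $W^*\to\infty$ as $\min(\epsilon_1,\epsilon_2)\to0$.

**Step 5: Balancing the peaks.** Fix $c\in(0,1)$. By (a) and Step 4, we have $\sup_\Gamma\Lambda_n<c$ throughout some square $(0,\epsilon_*]^2$. Put $M_a=\sup_{U_a}\Lambda_n$. By Lemma 3, these functions are continuous on that square, and $\max(M_1,M_2)=1$.

By (b) and Step 4, $M_2\to0$ as $\epsilon_1\to0$ with $\epsilon_2=\epsilon_*$. Similarly, $M_1\to0$ as $\epsilon_2\to0$ with $\epsilon_1=\epsilon_*$. The intermediate value theorem gives a sample in general position with $M_1=M_2=1$.

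By Lemma 3, every sample in an open neighborhood of this one satisfies
$$
\min(M_1,M_2)>c>\sup_\Gamma\Lambda_n .
$$
For these samples, $\mathcal P_c$ meets both $U_1$ and $U_2$ but avoids their intersection, so it is disconnected. The neighborhood has positive probability because the $t$ density is positive. ∎

### A.7 Proof of Proposition 2

Take the five points $(\pm1,0)$, $(0,3)$ and $(\pm3,-3)$, which are in general position. First let $\nu=1$, so that
$$
G(y)^{-1/3}=\inf_{\mu,\Sigma}\ \det\Sigma\,\Big\{Q(y)\prod_{i=1}^5Q(x_i)\Big\}^{1/2}. \tag{9}
$$
At $y=(1,0)$, take $\mu=y$ and $\Sigma^{-1}=t\begin{pmatrix}3&1\\1&2\end{pmatrix}$, and let $t\to\infty$. The expression in (9) tends to $\sqrt{12\cdot15\cdot18\cdot90}/5=108$. By symmetry, $G(\pm1,0)\ge108^{-3}$.

Now let $y$ lie on the vertical axis. The logarithm of the expression in (9) is convex along geodesics, by (4) with six points, $\lambda=2$ and $\beta=0$. It is also invariant under reflection in the axis. Passing to the geodesic midpoint of a parameter value and its reflection, we may assume that $\mu=(0,u)$ and $\Sigma=\operatorname{diag}(\tau^2,\sigma^2)$.

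Put $\rho_1^2=u^2+\sigma^2$, $\rho_2^2=(u+3)^2+\sigma^2$ and $\rho_3^2=(u-3)^2+\sigma^2$. By $Q(y)\ge1$ and the Cauchy–Schwarz inequality, the expression in (9) is at least
$$
\tau^2\sigma^2\Big(\frac1{\tau^2}+\frac{\rho_1^2}{\sigma^2}\Big)\Big(\frac9{\tau^2}+\frac{\rho_2^2}{\sigma^2}\Big)\frac{\rho_3}\sigma\ \ge\ \Psi:=\frac{(\rho_2+3\rho_1)^2\rho_3}{\sigma}.
$$
For $u\ge0$, use $\rho_2^2\ge9+\rho_1^2$ and $\rho_1\rho_3\ge3\sigma$. For $u\le0$, use $\rho_3^2\ge9+\sigma^2$, $\sqrt{10}\,\rho_2\ge3(u+3)+\sigma$ and $\sqrt{10}\,\rho_1\ge3\sigma-u$. These give, respectively,
$$
\Psi\ge\frac{3\big(\sqrt{9+\rho_1^2}+3\rho_1\big)^2}{\rho_1}\qquad\text{and}\qquad\Psi\ge\frac{(9+10\sigma)^2\sqrt{9+\sigma^2}}{10\sigma}.
$$
Each bound exceeds 108 by the arithmetic-geometric mean inequality. Each is also continuous and tends to infinity at both ends of $(0,\infty)$. Hence the supremum of $G$ on the axis is strictly less than $G(\pm1,0)$.

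As $\nu\downarrow1$, the product $WR$ increases to its value at $\nu=1$, and so does $G$. The strict inequality therefore holds for all $\nu>1$ sufficiently close to 1. Choose $c$ strictly between the supremum of $\Lambda_5$ on the axis and its value at $(\pm1,0)$. Then $\mathcal P_c$ contains both points $(\pm1,0)$ and avoids the axis. By Lemma 3, this remains true on an open set of samples. ∎
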